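# One Guard for Every Local Protocol: Pure Privacy from Approximate Privacy under Full Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the failure probability $\delta$ adds power to local differential privacy when users can be queried repeatedly and adaptively. We give a general solution, GenPure, which turns every fully interactive $(\varepsilon,\delta)$-private protocol on $n$ users into a pure $2\varepsilon$-private one. On every dataset, the transcript changes by at most $2n\delta$ in total variation, whatever the number of rounds and the size of the domain. The same approach gives adaptive advanced composition under pure local privacy and removes $\delta$ from pan-privacy with two intrusions. We then consider privacy parameters below $2\varepsilon$. If each user answers a single $(\varepsilon,\delta)$-randomizer, the parameter $\varepsilon$ can be kept, at an optimal error of order $\sqrt\delta$ per user. If a user may speak twice, the factor 2 is necessary for reproducing transcripts, however small $\delta$ is.

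## 1 Introduction

Local differential privacy (Kasiviswanathan et al. 2011) is the standard model for analyzing data without a trusted curator. Its *pure* form bounds the privacy loss on every transcript. Its *approximate* form lets the bound fail with a small probability $\delta$, and a failure may expose a user completely. Approximate privacy is nevertheless the usual guarantee for long interactions, such as federated training with Gaussian noise.

With a trusted curator, $\delta$ is known to add real power. In the local model, Bun, Nelson and Stemmer (2018) showed that it adds essentially none for non-interactive protocols. Their argument extends to protocols in which each user answers one adaptively chosen randomizer.

This paper treats *fully interactive* protocols, in which users speak any number of times and only the complete transcript has to be private (Joseph et al. 2019). Such protocols can need exponentially fewer users than those in which everyone speaks once (Joseph, Mao and Roth 2020). To our knowledge, whether $\delta$ helps them has remained open. Repairing each message separately does not work. The protocol's $\varepsilon$ can be far below the sum of the per-message parameters, and some messages need not be private at all.

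Our solution comes from conservative bandits. Du, Wang and Huang (2021) replace a high-probability safety guarantee by one that holds on every sample path. They run a base algorithm as a black box and keep a ledger of realized rewards. When the worst next outcome would break the constraint, they play a default arm. The resulting cost is independent of the horizon.

We carry this design over to privacy. The ledger is the realized likelihood of a user's messages, and the default is to answer as a fixed public input would. Table 1 compares the results.

| Protocols | Source | Pure parameter | Error |
|---|---|---|---|
| One $(\varepsilon,\delta)$-randomizer per user | Bun et al. 2018; Cheu et al. 2019 | $O(\varepsilon)$ | $o(1)$ if $\delta=o(1/(n\ln n))$ |
| Same | One-step clipping (cf. Feldman et al. 2021) | $2\varepsilon$ | $O(n\delta)$ |
| Same | **Theorem 6** | $\varepsilon$ | $5n\sqrt\delta$ |
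| Users private against every analyst, finite communication | Deducible from Lyu 2022; Vadhan and Zhang 2023 | $2\varepsilon$ | $n\delta$ |
| **All protocols** | **Theorem 2** | $2\varepsilon$ | $(1+e^{-\varepsilon})n\delta$ |
| Lower bound | **Theorem 7(a)** | any | $\Omega(\min\{1,n\delta\})$ |
| Lower bound, one message | **Theorem 7(b)** | below $2\varepsilon$ | $\Omega(\sqrt\delta)$ |
| Lower bound, a user speaks twice | **Theorem 7(c)** | below $2\varepsilon$ | $\Omega(1)$ |

*Table 1: Removing $\delta$ for fixed $\varepsilon$. The error is the total variation distance between transcripts.*

The privacy problem differs from the bandit problem in two ways. (i) An all-or-nothing test is too cautious: a Gaussian message has an unbounded worst case and would never be sent. We therefore play the default fractionally. (ii) Under a fixed privacy budget, the default earns no slack. We replace the drift argument of Du et al. by a potential function.

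The contributions are the following.

- We show that approximate and pure local privacy have the same power under arbitrary interaction when $\delta\ll1/n$, up to a factor 2 in $\varepsilon$.
- We derive pure composition theorems for adaptively chosen randomizers, and a purification of pan-private algorithms.
- We show that the factor 2 and the order of the error are optimal, and we determine the cost of keeping $\varepsilon$ for a single randomizer.

### 1.1 Related Work

**Pure and approximate local privacy.** The transformations of Bun et al. (2018) and Cheu et al. (2019) act on one randomizer at a time. Clipping one distribution against another is also standard (see Feldman, McMillan and Talwar 2021). Duchi and Rogers (2019) prove fully interactive lower bounds for particular estimation problems. For approximate privacy, they need either a finite domain or a bound on the sum of per-message failure probabilities.

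**Interactive mechanisms.** The closest results are those of Lyu (2022) and Vadhan and Zhang (2023), for mechanisms with finite communication that are private against *every* analyst. They write the behaviors on two inputs as $(1-\delta)A+\delta E$ and $(1-\delta)B+\delta E'$, with $A$ and $B$ purely $\varepsilon$-close. Fixing the second input and replacing $E$ by $E'$ gives the fourth row of Table 1.

A private protocol need not meet their hypothesis. It may contain rarely reached branches that reveal an input, and which branches are rare may depend on other users' data. Our guard needs no such hypothesis and never looks beyond the current message.

**Realized budgets.** Privacy filters (Rogers et al. 2016; Feldman and Zrnic 2021) add up privacy parameters. Ligett et al. (2017) and Pan (2023) account for realized loss, maximized over inputs. Here each user tracks only the loss of its own input. In bandits, the realized-budget test also appears in Section 4 of Wu et al. (2016). We use the design of Du et al. but none of their theorems.

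## 2 Problem Formulation

We first describe local protocols and then state the purification problem.

**Local protocols.** There are $n$ users with data $\mathbf x=(x_1,\dots,x_n)\in\mathcal X^n$, where $\mathcal X$ is arbitrary. A protocol produces a transcript $\tau$ of $T$ messages. After each history $h$, a fixed public rule names the next speaker. The speaker is either the analyst, whose message law depends only on $h$, or a user. A user with input $x$ sends $y$ with probability $p_x(y\mid h)$. Private memory is covered by taking $p_x$ to be the conditional law of the message.

Let $L_i^x(h)$ be the product of the probabilities of user $i$'s messages in $h$ under input $x$. Let $A(h)$ be the same product for the analyst. The transcript law is
$$P_{\mathbf x}(\tau)=A(\tau)\prod_{i=1}^n L_i^{x_i}(\tau).\tag{1}$$
Messages range over a countable set. Section 3 also holds for messages with densities, with integrals in place of sums.

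**Privacy.** Put $H_\varepsilon(P,P')=\sum_\tau(P(\tau)-e^\varepsilon P'(\tau))_+$. A protocol is *$(\varepsilon,\delta)$-private* if $H_\varepsilon(P_{\mathbf x},P_{\mathbf x'})\le\delta$ whenever $\mathbf x$ and $\mathbf x'$ differ in one entry. Equivalently, $P_{\mathbf x}(S)\le e^\varepsilon P_{\mathbf x'}(S)+\delta$ for all events $S$. It is *$\varepsilon$-pure* if $\delta=0$. A *randomizer* is a protocol with one user and one message.

**Purification.** An *$\varepsilon'$-purification with error $\eta$* is an $\varepsilon'$-pure protocol with the same speaker rule whose transcript law satisfies $\mathrm{TV}(\tilde P_{\mathbf x},P_{\mathbf x})\le\eta$ for every $\mathbf x$.

We obtain one from a sample-path constraint. Fix a *default strategy* $q(\cdot\mid h)$ that uses no data, and let $Q_i(h)$ be its likelihood on user $i$'s messages. Fix $0<a\le1\le b$. We require the new likelihoods $R_i^x$ to satisfy
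$$aQ_i(h)\le R_i^x(h)\le bQ_i(h)\qquad\text{for all }i,\ x,\ h.\tag{2}$$
By (1), this makes the protocol $\ln(b/a)$-pure. It protects user $i$ even if the analyst and the other users deviate.

## 3 A General Solution to Purification

This section presents the guard and its analysis, followed by three applications.

In Algorithm 1, a user records three likelihoods of its past messages: $L$ under the base protocol, $Q$ under the default, and $R$ under its actual behavior. At each turn it tests every possible next message against (2) and clips the violations. It then mixes in the default until the probabilities sum to one. If $R=L$ and nothing is clipped, the user follows the base protocol exactly.

> **Algorithm 1: GenPure, for a user with input $x$**
>
> **Input:** base strategy $p_x$, default $q$, bounds $a\le1\le b$.
>
> Set $(L,Q,R)\leftarrow(1,1,1)$. At each of the user's turns, with history $h$:
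>
> 1. For each message $y$, set $L_y\leftarrow L\,p_x(y\mid h)$ and $Q_y\leftarrow Q\,q(y\mid h)$.
> 2. Set $C_y\leftarrow\operatorname{median}\{aQ_y,L_y,bQ_y\}$ and $C\leftarrow\sum_yC_y$.
> 3. If $C\le R$, set $c\leftarrow b$. Otherwise set $c\leftarrow a$.
> 4. Take the least $\theta\in[0,1]$ with $(1-\theta)C+\theta cQ=R$.
> 5. Set $R_y\leftarrow(1-\theta)C_y+\theta cQ_y$.
> 6. Send $y$ with probability $R_y/R$, and set $(L,Q,R)\leftarrow(L_y,Q_y,R_y)$.

Let $P^i_{\mathbf x}$ be the transcript law when user $i$ plays the default and everyone else follows the base protocol. Define
$$\Delta_i(\mathbf x)=\sum_\tau\Big[\big(P_{\mathbf x}(\tau)-bP^i_{\mathbf x}(\tau)\big)_++\big(aP^i_{\mathbf x}(\tau)-P_{\mathbf x}(\tau)\big)_+\Big].$$

**Theorem 1.** *For any local protocol, if all users run GenPure, then (2) holds and, for every dataset,*
$$\mathrm{TV}(\tilde P_{\mathbf x},P_{\mathbf x})\le\sum_{i=1}^n\Delta_i(\mathbf x).$$

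*Proof.* We first verify the constraint. Suppose $aQ\le R\le bQ$ before a turn, as is true initially. Then $C\le R\le bQ$ or $aQ\le R<C$, so $\theta$ exists. Each $R_y$ is a convex combination of two points of $[aQ_y,bQ_y]$, and $\sum_yR_y=R$. The recursion therefore defines a valid likelihood at every history, including those of probability zero, and (2) holds.

Next we bound the cost for one user $i$. Define the potential
$$\phi(L,Q,R)=(L-R)_+-(L-bQ)_+-(aQ-L)_+,$$
and write $\phi_y=\phi(L_y,Q_y,R_y)$. We claim that at every turn
$$\sum_y\phi_y\le\phi(L,Q,R).\tag{3}$$
We use that $L_y,Q_y,R_y$ sum to $L,Q,R$, and that $(\cdot)_+$ is subadditive.

*Case $c=b$.* If $L_y>bQ_y$, then $R_y=bQ_y$. Otherwise $R_y\ge C_y\ge L_y$. In both situations $(L_y-R_y)_+=(L_y-bQ_y)_+$. Hence
$$\sum_y\phi_y=-\sum_y(aQ_y-L_y)_+\le-(aQ-L)_+\le\phi(L,Q,R),$$
where the last step uses $R\le bQ$.

*Case $c=a$.* If $L_y<aQ_y$, then $R_y=aQ_y$. Otherwise $R_y\le C_y\le L_y$. Thus $(R_y-L_y)_+=(aQ_y-L_y)_+$. Using the identity $(u-v)_+=u-v+(v-u)_+$, we get
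$$\sum_y\phi_y=L-R-\sum_y(L_y-bQ_y)_+\le L-R-(L-bQ)_+\le\phi(L,Q,R),$$
where the last step uses $R\ge aQ$. This proves (3).

Let $W_i(h)=A(h)\prod_{j\ne i}L_j^{x_j}(h)$, and let $\phi(h)$ be user $i$'s potential at $h$. At user $i$'s turns, $W_i$ is unchanged and (3) applies. At all other turns, $\phi$ is unchanged and $\sum_yW_i(hy)=W_i(h)$. Therefore $\sum_{|h|=t}W_i(h)\phi(h)$ is nonincreasing in $t$. These sums converge absolutely because $|\phi|\le2L+Q$.

The initial value is $\phi(1,1,1)=0$. Abbreviate $L_i=L_i^{x_i}$ and $R_i=R_i^{x_i}$. Since $W_iL_i=P_{\mathbf x}$ and $W_iQ_i=P^i_{\mathbf x}$, we obtain
$$\sum_\tau W_i(\tau)\big(L_i(\tau)-R_i(\tau)\big)_+\le\Delta_i(\mathbf x).\tag{4}$$

Finally we combine the users. On a transcript with $P_{\mathbf x}(\tau)>0$, put $u_i=R_i/L_i$. Then
$$1-\prod_iu_i\le1-\prod_i\min\{u_i,1\}\le\sum_i(1-u_i)_+.$$
Multiplying by $P_{\mathbf x}(\tau)$ gives $(P_{\mathbf x}-\tilde P_{\mathbf x})_+\le\sum_iW_i(L_i-R_i)_+$. Sum over $\tau$ and apply (4). ∎

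**Remark 1.** The cost depends only on the final violation, so it does not accumulate over rounds. If user $i$ alone changes strategy, any strategy obeying (2) has error at least each of the two terms of $\Delta_i$. The guard is thus within a factor 2 of the best such repair, even one designed with knowledge of the whole protocol and dataset. It stores three numbers and needs the message probabilities only for the current turn.

We now state the applications. Their proofs are in the supplementary material.

### 3.1 Application to Fully Interactive Protocols

Fix a public input $x_0\in\mathcal X$. Take $q=p_{x_0}$, $a=e^{-\varepsilon}$ and $b=e^\varepsilon$.

**Theorem 2.** *For every $(\varepsilon,\delta)$-private local protocol on $n$ users, GenPure is a $2\varepsilon$-purification with error at most $(1+e^{-\varepsilon})n\delta$.*

**Remark 2.** Any task solved with probability $s$ under $(\varepsilon,\delta)$-privacy is solved with probability at least $s-2n\delta$ under pure $2\varepsilon$-privacy, with the same users and rounds. Hence pure lower bounds transfer, on arbitrary domains. The purified protocol is private against a malicious analyst even when the original is not. Since the guard does not use $T$, the bound also covers every prefix of an unending protocol.

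### 3.2 Application to Adaptive Composition

Here one user answers randomizers chosen adaptively by an arbitrary analyst. Let $D_\lambda$ denote Rényi divergence of order $\lambda$.

**Theorem 3.** *Suppose that at each turn $h$, for all $\lambda>1$,*
$$\max\{D_\lambda(p_x\|q),\,D_\lambda(q\|p_x)\}\le\lambda\,\rho(h,x).$$
*Suppose also that for every $x$, the numbers $\rho(h,x)$ sum to at most $\rho>0$ along every transcript. For $\beta\in(0,1)$, let $\varepsilon=\rho+2\sqrt{\rho\ln(2/\beta)}$. Then GenPure with $a=e^{-\varepsilon}$ and $b=e^\varepsilon$ is $2\varepsilon$-pure and has error at most $\beta$ against every analyst.*

*In particular, $k$ adaptively chosen $\varepsilon_0$-pure randomizers can be answered with error $\beta$ and pure parameter*
$$k\varepsilon_0^2+\varepsilon_0\sqrt{8k\ln(2/\beta)}.$$

When the budget grows by $\alpha$ per turn, the default does earn slack, and the test of Du et al. applies directly. Let every randomizer be $\varepsilon_0$-pure, let $q=p_{x_0}$, and start with $\Lambda=0$. At turn $t$:

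- If $|\Lambda|+\varepsilon_0\le\alpha t/2$, send $y\sim p_x$ and add $\ln(p_x(y)/q(y))$ to $\Lambda$.
- Otherwise, send $y\sim q$.

**Theorem 4.** *Under this rule, the first $t$ answers are $\alpha t$-pure for every $t$. If $g=(\alpha-\varepsilon_0^2)/2>0$, the expected number of default answers over all time is at most $2\varepsilon_0/g+16\varepsilon_0^2/g^2$.*

**Remark 3.** Bun et al. (2018) obtained pure $\sqrt k$ composition for randomized response, and Ohrimenko, Wirth and Wu (2022) gave an online version. Theorem 3 allows arbitrary adaptive randomizers, including Gaussian ones. By Theorem 4, a pure budget of $\alpha$ per turn supports $\varepsilon_0=\sqrt{\alpha/2}$ forever, apart from a horizon-independent expected number of defaults. Basic composition supports only $\varepsilon_0=\alpha$.

### 3.3 Application to Pan-Privacy

A streaming algorithm updates its state by $s_t\sim K_t(\cdot\mid s_{t-1},x_t)$. Pan-privacy (Dwork et al. 2010) against two intrusions requires that the joint law of any two states be $(\varepsilon,\delta)$-private with respect to one stream element.

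**Theorem 5.** *On streams of length $n$, the state sequence of such an algorithm is within total variation $(1+e^{-\varepsilon})n\delta$ of that of an algorithm with the same state space in which every update is a $2\varepsilon$-pure randomizer.*

**Remark 4.** Amin, Joseph and Mao (2020) reduced *pure* pan-privacy with two intrusions to local privacy with one message per user. Theorem 5 extends this reduction to approximate pan-privacy, where individual updates need not be private.

## 4 Purification below $2\varepsilon$

For large $\varepsilon$, statistical rates can depend on $e^\varepsilon$, so the factor 2 matters. We now ask when it can be avoided.

### 4.1 Algorithm for One Message per User

The factor arises because one input can lie above the default while another lies below it. For a single randomizer we can choose a better default. Start with any one-element set $S\subseteq\mathcal X$, and let $\mu(y)=\min_{z\in S}p_z(y)$. While some $x$ has $\sum_y(\mu(y)-p_x(y))_+>\sqrt\delta$, add $x$ to $S$ and update $\mu$. Then put $m=\sum_y\mu(y)$ and run GenPure with
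$$q=\mu/m,\qquad a=\max\{m,e^{-\varepsilon}\},\qquad b=e^\varepsilon a.$$

**Theorem 6.** *Let $0<\delta<1/4$. Suppose each user speaks at most once, through an adaptively chosen $(\varepsilon,\delta)$-randomizer. Applying this construction to each randomizer gives an $\varepsilon$-purification with error at most $5n\sqrt\delta$.*

### 4.2 Lower Bounds

**Theorem 7.**

*(a) For all $n$, $\delta$ and $N$, there is a $(0,\delta)$-private protocol on a domain of size $N$ for which every $\varepsilon'$-purification has error at least $1-(1-\delta)^n-ne^{\varepsilon'}/N$.*

*Now fix $0\le\varepsilon'<2\varepsilon$. There is $c_0=c_0(\varepsilon,\varepsilon')>0$ such that each of the following holds for arbitrarily small $\delta$.*

*(b) Some $(\varepsilon,\delta)$-randomizer has no $\varepsilon'$-purification with error below $c_0\sqrt\delta$.*

*(c) Some $(\varepsilon,\delta)$-private protocol with $O_\varepsilon(\ln^2(1/\delta))$ users has no $\varepsilon'$-purification with error below $c_0$. In this protocol one user speaks twice and the others speak once.*

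**Remark 5.** By (a), the error in Theorem 2 is optimal up to a factor of about 2 when $n\delta$ is small. By (b), no bound of order $n\delta$ holds below $2\varepsilon$, and the exponent in Theorem 6 is optimal. By (c), Theorem 6 has no fully interactive analogue. Part (c) concerns protocols with the same speaker rule. It does not exclude a different protocol followed by post-processing.

## 5 Conclusion and Future Work

A realized ledger and a data-free default remove $\delta$ from every local protocol, at a cost independent of the length of the interaction. The pure parameter $2\varepsilon$ and the error $O(n\delta)$ are optimal for purification.

Two questions remain. One is whether the factor 2 can be avoided when only the final output must be reproduced. The other is whether, for i.i.d. data, a constant factor more users can replace the logarithm in Theorem 3.

# Supplementary Material

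## A Technical Tools

**Fact 1** (Bun and Steinke 2016). If $e^{-\varepsilon_0}q\le p\le e^{\varepsilon_0}q$, then $D_\lambda(p\|q)\le\lambda\varepsilon_0^2/2$ for all $\lambda\ge1$. Here $D_1$ is the Kullback–Leibler divergence.

**Fact 2** (Azuma–Hoeffding). Let $M_0=0$, and suppose each increment of the martingale $M$ lies, given the past, in an interval of length $2\varepsilon_0$. Then $\Pr[|M_t|\ge u]\le2\exp(-u^2/(2\varepsilon_0^2t))$.

## B Proofs for the Applications

**Proof of Theorem 2.** By (2), the protocol is $2\varepsilon$-pure. The law $P^i_{\mathbf x}$ is that of the base protocol with $x_i$ replaced by $x_0$. Hence
$$\Delta_i(\mathbf x)=H_\varepsilon(P_{\mathbf x},P^i_{\mathbf x})+e^{-\varepsilon}H_\varepsilon(P^i_{\mathbf x},P_{\mathbf x})\le(1+e^{-\varepsilon})\delta.$$
Apply Theorem 1. ∎

**Proof of Theorem 3.** Purity follows from (2). For the error, we use the supermartingale of Feldman and Zrnic (2021). The laws $p_x$ and $q$ have the same support, so we restrict to histories with $L,Q>0$. Let $\sigma(h)$ be the sum of $\rho(\cdot,x)$ over the user's turns in $h$, and put
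$$Z(h)=L(h)^\lambda Q(h)^{1-\lambda}e^{-\lambda(\lambda-1)\sigma(h)}.$$
The divergence bound gives $\sum_yZ(hy)\le Z(h)$ at the user's turns, and $Z$ is unchanged at the analyst's turns. Thus $\sum_\tau A(\tau)Z(\tau)\le1$. Since $\sigma\le\rho$,
$$\sum_\tau A\,(L-e^\varepsilon Q)_+\le e^{-(\lambda-1)\varepsilon}\sum_\tau A\,L^\lambda Q^{1-\lambda}\le e^{(\lambda-1)(\lambda\rho-\varepsilon)}.$$
For $\lambda=1+\sqrt{\ln(2/\beta)/\rho}$, the right side equals $\beta/2$. The same bound holds with $L$ and $Q$ exchanged. So $\Delta_1\le\beta$, and Theorem 1 applies.

For the last claim, take $q=p_{x_0}$. Fact 1 allows $\rho=k\varepsilon_0^2/2$. ∎

**Proof of Theorem 4.** Whether the user defaults is determined by $x$ and the history. Hence $e^{\Lambda_t}$ is exactly the likelihood ratio of the actual strategy to the default after $t$ turns. By induction, the test ensures $|\Lambda_t|\le\alpha t/2$ for every input. Comparing two inputs gives $\alpha t$-purity.

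Each increment of $\Lambda$ lies in $[-\varepsilon_0,\varepsilon_0]$. By Fact 1, its conditional mean lies in $[0,\varepsilon_0^2/2]$. Let $M$ be the martingale part of $\Lambda$. As in Du et al., a default requires a fluctuation to overcome a linearly growing slack: a default at turn $t$ implies $|M_{t-1}|>gt-\varepsilon_0$.

For $t\ge2\varepsilon_0/g$, this threshold is at least $gt/2$. Fact 2 then bounds the probability of a default by $2\exp(-g^2t/(8\varepsilon_0^2))$. These terms sum to at most $16\varepsilon_0^2/g^2$, and the earlier turns contribute at most $2\varepsilon_0/g$. ∎

**Proof of Theorem 5.** Regard the state sequence as a transcript in which the analyst announces $s_0$ and user $t$ announces $s_t$. For streams differing only at position $t$, the difference $P_{\mathbf x}-e^\varepsilon P_{\mathbf x'}$ equals
$$P_{\mathbf x}(s_0,\dots,s_{t-1})\,\big[K_t(s_t\mid s_{t-1},x_t)-e^\varepsilon K_t(s_t\mid s_{t-1},x'_t)\big]\prod_{u>t}K_u(s_u\mid s_{u-1},x_u).$$
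Only the bracket can be negative, and it depends only on $(s_{t-1},s_t)$. So $H_\varepsilon$ for the whole sequence equals $H_\varepsilon$ for this pair, which is at most $\delta$.

Apply Theorem 2. Each user speaks once, starting from the ledger $(1,1,1)$. Its new update therefore depends only on $(s_{t-1},x_t)$, and it is $2\varepsilon$-pure by (2). ∎

## C Proofs for Purification below $2\varepsilon$

**Proof of Theorem 6.** Fix a randomizer. Adding $x$ to $S$ lowers the mass of $\mu$ by $\sum_y(\mu-p_x)_+>\sqrt\delta$. The mass starts at 1, so the procedure stops with $|S|\le1+\delta^{-1/2}\le2\delta^{-1/2}$. Then, for every $x$,
$$\sum_y(\mu-p_x)_+\le\sqrt\delta,\qquad\sum_y(p_x-e^\varepsilon\mu)_+\le\sum_{z\in S}H_\varepsilon(p_x,p_z)\le2\sqrt\delta.$$
The second bound gives $e^\varepsilon m\ge1-2\sqrt\delta>0$. Hence $q$ is well defined, $a\le1\le b$, and $0\le a-m\le2\sqrt\delta$. Since $bq\ge e^\varepsilon\mu$ and $aq=\mu+(a-m)q$,
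$$\sum_y(p_x-bq)_++\sum_y(aq-p_x)_+\le2\sqrt\delta+\sqrt\delta+(a-m)\le5\sqrt\delta.$$
By Theorem 1, the new randomizer is $\varepsilon$-pure and within $5\sqrt\delta$ of the old one on every input. Coupling the two protocols across their at most $n$ user turns gives the result. ∎

**Proof of Theorem 7.** Throughout, $\mathcal X=\{1,\dots,N\}$ and $\eta$ denotes the error of the purification.

*(a)* Each user independently announces its input with probability $\delta$, and a blank otherwise. Some user announces its own input with probability $1-(1-\delta)^n$.

For an $\varepsilon'$-pure protocol and any fixed inputs $\mathbf x_{-i}$ of the other users,
$$\sum_z\tilde P_{(z,\mathbf x_{-i})}(\tau_i=z)\le e^{\varepsilon'}\sum_z\tilde P_{(1,\mathbf x_{-i})}(\tau_i=z)\le e^{\varepsilon'}.$$
Averaged over uniform $\mathbf x$, the same event therefore has probability at most $ne^{\varepsilon'}/N$. Some dataset attains the claimed gap.

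For the other two parts, put $\kappa=e^\varepsilon-e^{\varepsilon'-\varepsilon}>0$.

*(b)* The message is an ordered pair $(j,k)$ with $j\ne k$. Let
$$s=\frac1{(N-1)(N-2+e^\varepsilon+e^{-\varepsilon})}.$$
Set $p_x(j,k)=e^\varepsilon s$ if $x=j$, $p_x(j,k)=e^{-\varepsilon}s$ if $x=k$, and $p_x(j,k)=s$ otherwise. The ratio $p_x/p_{x'}$ exceeds $e^\varepsilon$ only at $(x,x')$. So the randomizer is $(\varepsilon,\delta)$-private with $\delta=(e^\varepsilon-1)s=\Theta(N^{-2})$.

Purity gives $\tilde p_j(j,k)\le e^{\varepsilon'}\tilde p_k(j,k)$, and hence
$$\kappa s\le(p_j-\tilde p_j)(j,k)+e^{\varepsilon'}(\tilde p_k-p_k)(j,k).$$
Summing over all pairs yields $N(N-1)\kappa s\le N(1+e^{\varepsilon'})\eta$. Thus $\eta=\Omega(1/N)=\Omega(\sqrt\delta)$.

*(c)* Let $N$ be even, $B=\lceil\log_2N\rceil$ and $r=1/(1+e^\varepsilon)$. The protocol has three stages.

1. User 1 announces a uniformly random perfect matching $G$ of $\mathcal X$, independent of its input. The edges of $G$ receive distinct $B$-bit labels by a fixed rule.
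2. Each other user reports one prescribed bit of the label of the edge containing its input, flipped with probability $r$. Majority votes select an edge $\{j,k\}\in G$ with $j<k$. If the resulting label is invalid, the first edge is selected.
3. User 1 sends a symbol in $\{0,1,2\}$ with law
$$p_j=\big(e^\varepsilon r,\ e^{-\varepsilon}r,\ e^{-\varepsilon}(1-2r)\big),\qquad p_k=\big(e^{-\varepsilon}r,\ e^\varepsilon r,\ e^{-\varepsilon}(1-2r)\big),$$
and $p_x=(r,r,1-2r)$ for all other $x$.

By Hoeffding's inequality, $O_\varepsilon(\ln B)$ users per bit ensure that, on the dataset $(x,\dots,x)$, the selected edge contains $x$ with probability at least $1/2$.

The protocol is $\varepsilon$-pure with respect to the users in stage 2. For two inputs $x\ne x'$ of user 1, the likelihood ratio is at most $e^\varepsilon$ unless $\{x,x'\}\in G$. So the protocol is $(\varepsilon,\delta)$-private with $\delta=1/(N-1)$, and it has the stated number of users.

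Consider an $\varepsilon'$-purification. Let $h$ be the history before stage 3, and let $P_x(h)$ be its original probability on $(x,\dots,x)$. At histories that the purification reaches on no dataset, redefine its last message to be uniform. This changes no transcript law. Put $d_x(h)=\mathrm{TV}(p_x(\cdot\mid h),\tilde p_x(\cdot\mid h))$. Both the laws of $h$ and the laws of the full transcript differ by at most $\eta$, so the triangle inequality gives
$$\sum_hP_x(h)d_x(h)\le2\eta.\tag{5}$$

Let $h$ be reachable, with selected edge $\{j,k\}$. Let $g_x$ be the purified probability that user 1 announces $G$ on input $x$, which is positive by purity. Applying purity and cancelling the other speakers' factors in (1) gives
$$g_j\tilde p_j(0\mid h)\le e^{\varepsilon'}g_k\tilde p_k(0\mid h),\qquad g_k\tilde p_k(1\mid h)\le e^{\varepsilon'}g_j\tilde p_j(1\mid h).$$
If $g_k\le g_j$, then $\tilde p_j(0\mid h)\le e^{\varepsilon'}\tilde p_k(0\mid h)$. Otherwise $\tilde p_k(1\mid h)\le e^{\varepsilon'}\tilde p_j(1\mid h)$. Both inequalities hold at unreachable histories. Comparing either one with the original laws yields
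$$d_j(h)+d_k(h)\ge\gamma:=e^{-\varepsilon'}\kappa r.$$

Finally, $P_j(h)=P_k(h)$, because $j$ and $k$ lie on the same edge of $G$. Summing (5) over $x$ gives
$$2N\eta\ge\gamma\sum_hP_{j(h)}(h)=\frac\gamma2\sum_xP_x\big(x\text{ lies in the selected edge}\big)\ge\frac{\gamma N}4.$$
Hence $\eta\ge\gamma/8$, independently of $\delta$. ∎
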